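# Leave-One-Out Cross-Validation of Regression Quantiles with Many Regressors

Claude

*Autonomous unpublished manuscript*

The basis and the number of terms in a quantile regression are usually chosen from the data. The classical case for cross-validation requires a smooth loss, and its conclusion is false for the sample median. We show that the conclusion is restored when the number $K$ of regressors grows. Suppose that leverages are $O(K/n)$, that the approximation error is bounded, that the conditional density is bounded and locally positive and Lipschitz, and that $K$ and $n/K^2$ exceed a power of $\log n$. Under a nonlattice condition on the regressors, the leave-one-out criterion equals the fitted loss plus Takeuchi's penalty, up to $o_p(K)$. Its minimizer over a nonrandom list of polynomially many such models has excess risk asymptotically equal to the smallest in the list. The nonlattice condition holds for tensor-product B-splines, trigonometric series and independent continuous covariates. For almost every quantile level it is unnecessary if the models have an intercept and $K\le n^{1/6}$. At the median it cannot be dropped from the expansion when ties may be resolved arbitrarily. We also show, for lexicographic tie-breaking, that one deletion displaces on average only $O_p(K^{2/3})$ of the $K$ interpolated observations, up to logarithms.

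*Key words and phrases:* B-spline functions, cross-validation, linear programming, model selection, partly linear model, regression quantile.

## 1. INTRODUCTION

Anyone who fits a conditional quantile by a series expansion must decide which basis to use and how many terms to keep. A typical case is the partly linear model
$$Y_i=X_i^T\beta_0+g_0(T_i)+e_i,\qquad 1\le i\le n,\tag{1.1}$$
where $T_i\in[0,1]^q$ and $g_0$ is approximated by tensor-product B-splines. He and Shi (1996) obtained rates of convergence for this model with knots fixed in advance. For practical use they proposed cross-validation and related criteria. They derived their cross-validation score for a differentiable loss, and argued that in quantile regression the zero residuals are too few to matter. The properties of the selected fit were left open.

For smooth losses the theory is classical. Stone (1977) showed that leave-one-out cross-validation is asymptotically equivalent to a penalized criterion, whose penalty is that of Takeuchi (1976). For least squares, Li (1987) and Andrews (1991) showed that the selected fit is asymptotically as accurate as the best candidate. Chetverikov (2024) reviews this theory for series estimators. It rests on a linear approximation to the effect of deleting one observation.

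A regression quantile (Koenker and Bassett, 1978) admits no such approximation. A vertex solution with $K$ parameters interpolates $K$ observations, and it can respond to a deletion only by exchanging some of them for others. This is why the jackknife fails for the median (Efron, 1982). The Bahadur representations of He and Shao (2000), Belloni *et al.* (2019) and Cattaneo, Feng and Shigida (2024) allow growing dimension, but their remainders far exceed the effect of one observation.

Nychka *et al.* (1995) and Yuan (2006) proposed approximations to the leave-one-out criterion for quantile smoothing splines. Lu and Su (2015) proved that leave-one-out model averaging minimizes the total prediction error to first order. That error includes the irreducible loss, so the statement does not distinguish between consistent fits. The general limit theory of Bayle *et al.* (2020) takes stability under deletion as a hypothesis. A recent preprint (arXiv:2612.41595) computes the variance of cross-validation for regression quantiles with proportionally many Gaussian regressors.

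In the present paper we prove the theorems of Stone and Li for unsmoothed, unpenalized regression quantiles with a general basis. We need no local support, Gaussian structure, homoscedasticity or correct specification. We do need balanced leverage, a regular conditional density, bounded approximation error, and $K$ between a power of $\log n$ and $\sqrt n$ divided by such a power. There is also an arithmetic condition, which may be placed either on the regressors or, when $K\le n^{1/6}$, on the quantile level.

The proof studies the zero residuals directly. A small group of distant observations makes the multipliers of the underlying linear program nearly continuous. Few multipliers then lie near their bounds, so few interpolated points can be displaced by one deletion. This stability allows an integration by parts that identifies the cross-validation penalty.

Section 2 defines the criterion, and Section 3 states the main results. Section 4 applies them to particular bases, including those of (1.1), and shows what can go wrong at the median. The main proofs are in the Appendix.

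## 2. REGRESSION QUANTILES AND CROSS-VALIDATION

Let $(W_i,Y_i)$, $1\le i\le n$, be a random sample of $(W,Y)$, and fix $\alpha\in(0,1)$. Let $m_0(W)$ be the conditional $\alpha$th quantile of $Y$. Put $e=Y-m_0(W)$ and $\rho(s)=s(\alpha-1\{s<0\})$.

A *model* $A$ is a vector of regressors $u=u(W)\in R^K$. With $u_i=u(W_i)$, its estimate $\hat\theta$ minimizes
$$L(\theta)=\sum_{i=1}^n\rho(Y_i-u_i^T\theta).$$
The estimate $\hat\theta_{-i}$ minimizes the same sum without its $i$th term. Ties may be resolved by any measurable rule based on the sample being fitted. The cross-validation criterion is
$$CV(A)=\sum_i\rho(Y_i-u_i^T\hat\theta_{-i})=L(\hat\theta)+\Gamma,$$
where $\Gamma=\sum_i\Gamma_i$ and
$$\Gamma_i=\rho(Y_i-u_i^T\hat\theta_{-i})-\rho(Y_i-u_i^T\hat\theta)\ge L(\hat\theta_{-i})-L(\hat\theta)\ge0.\tag{2.1}$$

Accuracy is measured by the excess risk
$$R(\theta)=E\{\rho(Y-u^T\theta)-\rho(e)\}.$$
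Let $\theta_A$ minimize $R$, let $\psi=\alpha-1\{Y<u^T\theta_A\}$, and let $f(\cdot\mid W)$ be the conditional density of $e$. Takeuchi's penalty is
$$\Lambda=\operatorname{tr}\Big[\big\{E f(u^T\theta_A-m_0\mid W)\,uu^T\big\}^{-1}E\psi^2uu^T\Big].$$

For fixed $K$, $\Gamma$ need not approach $\Lambda$. For the median of $n=2j$ observations, $\Gamma=n(Y_{(j+1)}-Y_{(j)})/4$ and $\Lambda=1/\{4f(0)\}$. Thus $\Gamma/\Lambda$ has an exponential limit law.

## 3. ASYMPTOTIC RESULTS

The model may change with $n$, but $\alpha$ and the constants $b_1,\dots,b_4$ are fixed.

CONDITION 1. $|u^T\theta_A-m_0|\le b_1$ and $f\le b_2$. On $[-b_1-2,b_1+2]$, the density $f(\cdot\mid W)$ is at least $1/b_2$ and is Lipschitz with constant $b_2$.

CONDITION 2. The eigenvalues of $Euu^T$ lie in $[1/b_3,b_3]$, and $|u|^2\le b_3K$. We write $u=(x^T,z^T)^T$, where $x$ has dimension $d\le b_3$ and $|x|\le b_3$.

The block $x$ holds the intercept and any fixed set of bounded, possibly discrete, covariates. Under these conditions $\Lambda$ is of exact order $K$.

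CONDITION 3. At least one of the following holds.

(a) $E\sin^2(t^Tz)\ge\min(|t|^2,1/K)/b_4$ for all $t\in R^{K-d}$.

(b) $Ez=0$, $K\le n^{1/6}$, and $|j\alpha-j'|\ge j^{-11/10}/b_4$ for all integers $j\ge1$ and $j'$.

Part (a) is a weak form of Cramér's condition. The inequality in (b) holds, with some $b_4$, for almost every $\alpha$. In a model with an intercept we can always take $x=1$ and center $z$. Part (b) then places no further restriction on the distribution of the regressors.

Put $Q=\min(K,n/K^2)$.

THEOREM 3.1. *There is an absolute constant $\gamma>0$ with the following property. Assume Conditions 1–3 and $Q^\gamma\ge\log n$. For $n$ larger than a constant depending on $\alpha,b_1,\dots,b_4$, and all $t>0$,*
$$P\{\Gamma<\Lambda-KQ^{-1/100}\}\le\exp(-Q^\gamma),\tag{3.1}$$
$$P\{|\Gamma-\Lambda|>tKQ^{-1/100}\}\le t^{-1}+\exp(-Q^\gamma).\tag{3.2}$$

The exponential bound (3.1) allows many models to be compared at once.

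THEOREM 3.2. *Let $\mathcal A_n$ be a finite nonrandom list of models satisfying Conditions 1–3 with common constants. Let $Q_n$ be the smallest of their values of $Q$, and suppose that $Q_n^\gamma\ge\log(n|\mathcal A_n|)$. If $\hat A$ minimizes $CV$ over $\mathcal A_n$ and $\hat R_A=R(\hat\theta)$ is the excess risk of the fit in model $A$, then*
$$\frac{\hat R_{\hat A}}{\min_{A\in\mathcal A_n}\hat R_A}=1+O_p(Q_n^{-1/100}).$$

The models need not be nested or built from the same basis. The next result describes the stability behind both theorems.

THEOREM 3.3. *Assume the conditions of Theorem 3.1, and resolve ties by taking the lexicographically smallest minimizer. Let $B$ and $B_{-i}$ be the sets of observations interpolated by $\hat\theta$ and $\hat\theta_{-i}$. For an absolute constant $C$,*
$$\frac1n\sum_i|B\setminus B_{-i}|=O_p(K^{2/3}\log^Cn),\qquad
\frac1n\sum_i|\hat\theta_{-i}-\hat\theta|^2=O_p\Big(\frac{K^{5/3}\log^Cn}{n^2}\Big).$$

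*Remark.* We have not optimized the exponents, and the bounds are not meant as finite-sample guidance. Since the list must be nonrandom, knots placed at observed design points are not covered.

## 4. B-SPLINES AND OTHER BASES

4.1. *Verification of Condition 3(a).* Let $T$ have a density on $[0,1]^q$ bounded away from zero and infinity. Let $z$ be an orthonormal basis of the mean-zero functions in one of two spaces:

- tensor-product splines of fixed order at least two, with simple quasi-uniform knots;
- trigonometric polynomials of degree at most $M$ in each variable.

In both cases $|z|^2\le CK$. Put $s=t^Tz$. If $\sup|s|\le1$, then $\sin^2s\ge s^2/2$, which suffices. Otherwise $s$ is continuous with mean zero, so $|s|=1$ at some point.

For splines, rescale a cell containing that point to the unit cube. By van der Corput's estimate, $\int e^{2is}\to0$ as the nonconstant coefficients of a polynomial of fixed degree tend to infinity in norm (Stein, 1993, Chap. VIII). The remaining polynomials that attain $\pm1$ form a compact set on which $\int\sin^2s>0$. Hence $\int\sin^2s\ge c$ on the rescaled cell, and $E\sin^2s\ge c/K$.

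For trigonometric polynomials, let $\lambda=\max|\nabla s|/M$. By Bernstein's inequality, one directional derivative lies between $\lambda M/2$ and $\lambda M$ on a cube of side $c/M$. If $\lambda$ exceeds a large constant, integration in that direction gives $E\sin^2s\ge c/K$. Otherwise $1/2\le|s|\le3/2$ on a ball of radius $c/M$, with the same conclusion.

Finally, let $z$ have independent, centered, uniformly bounded coordinates with uniformly bounded densities. Their characteristic functions satisfy $|\varphi_j(s)|\le1-c\min(s^2,1)$. Hence $E\sin^2(t^Tz)\ge c\min(|t|^2,1)$.

4.2. *The Partly Linear Model.* Write $\hat m_A=u^T\hat\theta$, and let $\|\cdot\|$ be the norm of $L_2(P_W)$.

COROLLARY 4.1. *In (1.1), let $T$ be as above, let $X$ be bounded with $E\operatorname{Var}(X\mid T)$ nonsingular, and let $g_0$ be Hölder of order $r>q/2$. Let $e$ be independent of $(X,T)$, with $\alpha$th quantile zero and a positive Lipschitz density. Let $\mathcal A_n$ consist of all models formed from $X$ and tensor-product splines of a fixed order at least $\max(r,2)$, with the same uniform knots on each axis and*
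$$(\log n)^{2/\gamma}\le K\le\sqrt n/(\log n)^{2/\gamma}.$$
*Then*
$$\frac{\|\hat m_{\hat A}-m_0\|^2}{\min_A\|\hat m_A-m_0\|^2}\to_p1,\qquad\|\hat m_{\hat A}-m_0\|^2=O_p(n^{-2r/(2r+q)}).$$
*Along any nonrandom sequence of these models, $\Gamma/K\to_p\alpha(1-\alpha)/f(0)$.*

*Proof.* Conditions 2 and 3(a) hold with $x=(1,X^T)^T$. Some $\theta^*$ satisfies $\sup|u^T\theta^*-m_0|\le CK^{-r/q}$ (Schumaker, 1981, Chap. 12). Whenever $\sup|u^T\theta-m_0|\to0$,
$$R(\theta)=\{f(0)/2+o(1)\}\|u^T\theta-m_0\|^2.$$
Since $r>q/2$, this applies on the sphere $|\theta-\theta^*|=C'K^{-r/q}$, where $R(\theta)>R(\theta^*)$ for large $C'$. By convexity $\theta_A$ lies inside the sphere. Thus $\sup|u^T\theta_A-m_0|\to0$, which gives Condition 1 and $\Lambda/K\to\alpha(1-\alpha)/f(0)$. The fits are uniformly consistent by (A.6) and the paragraph following it. Now apply Theorems 3.1 and 3.2. The rate follows from (A.15) and (A.16) with $K\asymp n^{q/(2r+q)}$. ∎

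The last assertion gives a consistent estimate of $1/f(0)$ without a separate bandwidth. It also shows that the zero residuals do matter. The generalized cross-validation score of He and Shi (1996, Eq. (5.2)) is proportional to $L(\hat\theta)/(1-K/n)^2$. When $E|e|<\infty$, this charges $2E\rho(e)$ per parameter, while exact cross-validation charges $\alpha(1-\alpha)/f(0)$. For the median with normal errors the ratio is $4/\pi$.

4.3. *A Lattice Example.* Let $\alpha=1/2$, and let $Y$ be uniform on $[-3,3]$ and independent of $W$. Let the model be spanned by the indicators of $K=\lfloor n^{1/6}\rfloor$ equally likely cells. Conditions 1 and 2 hold. In a cell with an even count, take the upper median if the sample being fitted has an odd number of positive responses, and the lower median otherwise.

Given the counts, the central spacings of different cells are independent. Multiplied by $f(0)$ and the cell count, they have mean tending to one and bounded variance. By the calculation in Section 2, cells with even counts contribute $\Lambda/2+o_p(K)$ to $\Gamma$.

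In a cell with an odd count, all but a vanishing fraction of the responses exceed the cell median exactly when they are positive. If the full sample has an even number of positive responses, deleting such an observation leaves its cell median unchanged. If that number is odd, the deletion moves the median one spacing away from the deleted point. Hence $\Gamma/\Lambda$ tends in law to $1/2$ or $3/2$ with equal probabilities.

So Theorem 3.1 fails at the median, although for the same regressors it holds at almost every level under every tie rule. The rule above is contrived. We do not know whether a natural rule makes Condition 3 unnecessary.

## APPENDIX: PROOFS OF MAIN RESULTS

Fix a model and replace $Y$ by $Y-u^T\theta_A$, so that $\theta_A=0$. From now on $f$ denotes the conditional density of this new response. It is bounded, and on $[-2,2]$ it is Lipschitz and bounded below. Put
$$\psi_i=\alpha-1\{Y_i<0\},\qquad S=\sum_i\psi_iu_i,\qquad H=nEf(0\mid W)uu^T.$$
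Then $ES=0$, the eigenvalues of $H$ are of order $n$, and $\Lambda=ES^TH^{-1}S$.

Let $\log n\le\ell\le Q^\gamma$, and set
$$\varepsilon=Q^{-1/2},\quad\sigma=Q^{1/16},\quad\eta=\sigma^{-1/6},\quad\delta=\ell^3\sqrt{K/n},\quad\delta'=\delta\sqrt{b_3K}.$$
Each of $K/\sqrt n$, $K^{-1/2}$ and $(K/n)^{1/4}$ is at most $\varepsilon$. Also $n\varepsilon\ge K^2Q^{1/2}$.

Constants $c,C$ depend only on $\alpha,b_1,\dots,b_4$. We write $a\lesssim b$ or $a=O^*(b)$ if $|a|/b$ is at most an absolute power of $\ell$. The constant $\gamma$ is chosen last, so that these powers are negligible beside the fixed powers of $Q$ that occur. An event holds *with high probability* (w.h.p.) if, for each $D$, it fails with probability at most $e^{-D\ell}$ for large $n$. All bounds are uniform, so $n^C$ such events may be intersected.

**Splitting the sample.** Write $f=\varepsilon f_0+(1-\varepsilon)f_1$, where $f_0$ is uniform on $\{1\le|y|\le2\}$. Accordingly, label each observation *outer* with probability $\varepsilon$, and *inner* otherwise. For an outer observation, $\psi_i$ is independent of $W_i$ and takes its two values with equal probabilities. Let $N$ be the number of outer observations, and define
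$$F_\xi(\theta)=\sum_{\rm inner}\rho(Y_j-u_j^T\theta)-\xi^T\theta,\qquad\xi_0=\sum_{\rm outer}\psi_iu_i.$$
On the ball $|\theta|\le\delta$, the functions $L$ and $F_{\xi_0}$ differ by a constant.

Let $\Phi(\xi)=-\min_{|\theta|\le1}F_\xi(\theta)$. This function is convex and 1-Lipschitz, and its subgradients are the minimizers. Denote the lexicographically smallest one by $\theta(\xi)$.

Let $I$ be the set of inner observations with $|Y_i|>\delta'$. Put $v_i=-\psi_iu_i$ and $\bar v=\sum_{i\in I}v_i$. The bounded differences inequality and the scalar and matrix Chernoff bounds (Tropp, 2012) give, w.h.p.,
$$\begin{gathered}N\asymp n\varepsilon,\qquad|S|\le C\ell\sqrt{nK},\qquad\Big\|\sum_iu_iu_i^T\Big\|\le Cn,\\
|I^c|+\Big\|\sum_{i\notin I}u_iu_i^T\Big\|\lesssim n\varepsilon,\qquad|\bar v|\lesssim n\varepsilon.\end{gathered}\tag{A.1}$$
The last bound follows from the others by the Cauchy–Schwarz inequality.

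The first lemma is a chaining argument of the kind used by Guédon and Rudelson (2007). Write $\|\Delta\|_u=\max_j|u_j^T\Delta|$.

LEMMA A.1. *Let $(u_j,\phi_j)$, $j\le n$, be independent, with $|u_j|^2\le b_3K$ and $\phi_j(0)=0$. Let $\mathcal C$ be a nonrandom subset of $\{|\Delta|\le r\}$ containing zero. Suppose that on $\mathcal C$*
$$\sum_j\{\phi_j(u_j^T\Delta)-\phi_j(u_j^T\Delta')\}^2\le J\|\Delta-\Delta'\|_u^2,$$
*and put $J_0=(EJ^{\ell^2})^{1/\ell^2}$. Then w.h.p.*
$$\sup_{\mathcal C}\Big|\sum_j\{\phi_j(u_j^T\Delta)-E\phi_j(u_j^T\Delta)\}\Big|\lesssim r\sqrt{KJ_0}.$$

*Proof.* The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) bounds the entropy of the ball at radius $t$ in $\|\cdot\|_u$ by $C(rE\|g\|_u/t)^2$, where $g$ is standard normal. This is at most $Cr^2K\ell/t^2$. Use it for $t\ge r$, and use the volume bound $K\log(1+2r\sqrt{b_3K}/t)$ for $t<r$. The entropy integral and the diameter are then $O^*(r\sqrt K)$. Symmetrization and Dudley's bound control the moment of order $\ell^2$, and Markov's inequality finishes the proof. ∎

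**Local behavior of the loss.** Call $\vartheta$ an *anchor* if it is zero, or if it is the lexicographically smallest minimizer of $F_\xi$, either over all $\theta$ or over those with a prescribed nonrandom $x$-part. Here $\xi$ may depend on the covariates and on variables independent of the sample. Statements about an anchor refer to the event that it exists and $|\vartheta|\le\delta$.

For inner $j$ let $r_j=Y_j-u_j^T\vartheta$ and $s_j=\operatorname{sgn}r_j$, and let $B=\{j:r_j=0\}$. Define
$$\mathcal D(\Delta)=\sum_{j\notin B}(s_ju_j^T\Delta-|r_j|)_+,\qquad\mathcal M(\Delta)=\sum_{j\notin B}(s_ju_j^T\Delta)_+,$$
and let $\mathcal N(\Delta)$ count the $j\notin B$ with $|r_j|\le s_ju_j^T\Delta$. Call a point *regular* if, for every $t\ge\ell^2$, at most $C_1t$ of its inner residuals have absolute value in $(0,t/n]$. Here $C_1$ is a large constant.

LEMMA A.2. *Let $\vartheta$ be an anchor. Let $\mathcal V$ be a union of at most $n^k$ subspaces of dimension at most $k$, determined by $B$ and the covariates, where $k\ge1$. W.h.p., $\vartheta$ is regular, and all $\Delta\in\mathcal V$ with $|\Delta|\le2\delta$ satisfy*
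$$\mathcal M(\Delta)\lesssim\mathcal N(\Delta)+k,\tag{A.2}$$
$$\big|\mathcal D(\Delta)-\tfrac12\Delta^TH\Delta\big|\lesssim\varepsilon n|\Delta|^2+(|\Delta|+n^{-1})\sqrt{K\{\mathcal M(\Delta)+k\}}.\tag{A.3}$$

*Proof.* We use the conditioning argument of Koenker and Bassett (1978). Almost surely, the observations interpolated by any one $\theta$ have linearly independent regressors. A lexicographic minimizer is a vertex, determined by $B$ and $(Y_j)_{j\in B}$. Whether that vertex is the lexicographic minimizer depends on the other responses only through the signs $s_j$.

Condition on the labels, the covariates, $\xi$, $B$, $\vartheta$ and these signs. The $|r_j|$, $j\notin B$, are then independent. Their densities are at most $C$, and at least $c$ on $(0,1]$. Regularity follows from Chernoff's bound at dyadic values of $t$.

In each subspace, the set $\|\Delta\|_u\le1$ has a $1/n$-net with at most $(3n)^k$ points. Bracket the indicators in $\mathcal N$ by shifts of $\pm1/n$. Chernoff's bounds give, with probability at least $1-e^{-t}$ and uniformly in $\Delta$,
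$$c\mathcal M-C(k\ell+t)\le\mathcal N\le C(\mathcal M+k\ell+t).\tag{A.4}$$
This proves (A.2).

Apply Lemma A.1 conditionally to $\mathcal C=\{\Delta\in\mathcal V:|\Delta|\le r,\ \mathcal M(\Delta)\le M\}$. We may take $J=2\sup_{\mathcal C}\mathcal N$, and (A.4) gives $J_0\lesssim M+k$. A union over dyadic $r\ge1/n$ and $M\ge1$ bounds the deviation of $\mathcal D$ from its conditional mean by the last term of (A.3).

It remains to evaluate that mean. Put $a_j(\pm1)=f(0\mid W_j)/P(\pm Y>0\mid W_j)$. On $[0,2\delta']$ the conditional density of $|r_j|$ is $a_j(s_j)\{1+O^*(\varepsilon)\}$. Also $s_j=\operatorname{sgn}Y_j$ for $j\in I$. By (A.1), the conditional mean is within $O^*(\varepsilon n|\Delta|^2)$ of
$$\tfrac12\sum_{j=1}^na_j(\operatorname{sgn}Y_j)\big(\operatorname{sgn}Y_j\cdot u_j^T\Delta\big)_+^2.$$
This sum has expectation $\frac12\Delta^TH\Delta$. Lemma A.1 on the unit ball, with $J=C\|\sum u_ju_j^T\|$, bounds its deviation by $O^*(\sqrt{nK})|\Delta|^2$. Since $\sqrt{nK}\le n\varepsilon$, (A.3) follows. ∎

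We record some consequences. If $w_j\in\partial\rho(r_j)$ and $r_j'=r_j-u_j^T\Delta$, then
$$F_\xi(\vartheta+\Delta)-F_\xi(\vartheta)=\mathcal D(\Delta)+\sum_{j\in B}\{\rho(r_j')-w_jr_j'\}-\Big(\xi+\sum_{\rm inner}w_ju_j\Big)^T\Delta.\tag{A.5}$$
The term for $j\in B$ lies between $d_j|r_j'|$ and $|r_j'|$, where $d_j$ is the distance from $w_j$ to $\{\alpha-1,\alpha\}$. At a minimizer, the multipliers $w_j$ can be chosen so that the last vector vanishes in the free coordinates.

Take $\vartheta=0$ and $k=K$, and use $\mathcal M(\Delta)\le Cn|\Delta|$. W.h.p., for all $\xi$ and $|\theta|\le\delta$,
$$F_\xi(\theta)-F_\xi(0)=\tfrac12\theta^TH\theta-\Big(\xi+\sum_{\rm inner}\psi_ju_j\Big)^T\theta+O^*(\varepsilon K).\tag{A.6}$$
Put $\kappa(\xi)=|\xi+\sum_{\rm inner}\psi_ju_j|/(\ell^2\sqrt{nK})$. If $\kappa(\xi)\le1$, then (A.6) exceeds $K$ on $|\theta|=\delta/2$. By convexity, every point at which $F_\xi$ is within 2 of its minimum lies inside that sphere. Since $\kappa(\xi_0)\le C/\ell$, the same argument places $\hat\theta$ and all $\hat\theta_{-i}$ inside it.

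At an anchor $\theta(\xi)$, (A.3), (A.5) and Young's inequality give
$$F_\xi(\theta(\xi)+\Delta)-F_\xi(\theta(\xi))\ge cn|\Delta|^2-O^*(K^2/n),\qquad|\Delta|\le2\delta.$$
Suppose that $\theta'$ minimizes, over $|\theta|\le\delta$, the sum of $F_\xi$ and any $\lambda$-Lipschitz function. It follows that
$$|\theta'-\theta(\xi)|\lesssim(K+\lambda)/n.\tag{A.7}$$

The bound $K/n$ is not enough, and the next lemma improves it. Say that $\xi=(\xi_x,\xi_z)$ is *smooth* if $\xi_x$ is nonrandom and $\xi_z$ is normal, independent of the sample, with covariance $\Sigma$ whose eigenvalues are at least $cn\varepsilon$. The cubic relation below resembles the scaling of near-optimal solutions studied by Aldous and Percus (2003).

LEMMA A.3. *Let $\xi$ be smooth. W.h.p., the following holds if $\kappa(\xi)\le1$. Let $\theta^1,\theta^2$ be any regular points at which $F_\xi$ is within $\mathcal E$ of its minimum, where $K/n\le\mathcal E\le K^2/n$. Put $t=(nK\mathcal E)^{1/3}$. Then the two points have at least $K-Ct$ zero residuals in common, and*
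$$|\theta^1-\theta^2|\lesssim\sqrt{Kt}/n.$$

*Proof.* For $\beta\in n^{-3}Z^d$ with $|\beta|\le1$, let $\vartheta_\beta$ be the anchor with $x$-part $\beta$. We first show that w.h.p., for all these anchors,
$$\#\{j\in B:d_j\le t/K\}\le Ct\qquad\text{for every }t\ge\ell^2.\tag{A.8}$$

Condition on the sample. A given vertex, with zero set $B$ of size $K-d$, is optimal exactly when $\xi_z=-\sum_jw_jz_j$. Here $w_j$ is fixed for $j\notin B$, and $w_B$ ranges over $[\alpha-1,\alpha]^B$. These parallelepipeds have disjoint interiors, because interior multipliers imply a unique minimizer.

The derivative of the normal log density with respect to $w_j$ is $z_j^T\Sigma^{-1}(\xi_z-E\xi_z)$. W.h.p. all these quantities have absolute value at most 1. Across a parallelepiped they change by at most $CK^2/(n\varepsilon)\le1$. Given such a parallelepiped and the other multipliers, $w_j$ therefore has density at most $e^2$. The probability that at least $k$ of the $d_j$ are at most $t/K$ is bounded by
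$$\binom Kk(2e^2t/K)^k\le(2e^3t/k)^k.$$
Taking $k=\lceil2e^4t\rceil$ at dyadic $t$ proves (A.8).

Now choose $\beta$ nearest to the $x$-part of $(\theta^1+\theta^2)/2$. The function $F_\xi$ is $Cn$-Lipschitz in the $x$-part, so $F_\xi(\vartheta_\beta)\le\min F_\xi+2$. Hence $|\vartheta_\beta|\le\delta$.

Add the identities (A.5) for $\Delta=\theta^1-\vartheta_\beta$ and $\Delta=\theta^2-\vartheta_\beta$. Their linear terms involve only the $x$-part and cancel up to $Cn^{-2}$. All other terms are nonnegative. For either choice of $\Delta$ we obtain
$$\mathcal D(\Delta)+\sum_{j\in B}d_j|r_j'|\le3\mathcal E.\tag{A.9}$$

Consider $j\in B$ with $r_j'\ne0$. Either $d_j\le t/K$, or $|r_j'|\le t/n$, or $j$ contributes at least $t^2/(nK)$ to (A.9). By (A.8) and regularity, there are at most $Ct$ such indices. This proves the first assertion. It also places $\Delta$ in a set $\mathcal V$ of the type in Lemma A.2 with $k\le Ct$. That lemma holds for all integer values of $k$ at once.

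Next consider the indices counted by $\mathcal N(\Delta)$. At most $Ct$ have $r_j'=0$, since there are at most $K$ zero residuals and $K-Ct$ of them lie in $B$. At most $Ct$ have $0<|r_j'|\le t/n$. By (A.9), at most $3n\mathcal E/t\le3t$ remain.

Thus $\mathcal M(\Delta)\lesssim t$ by (A.2). Now (A.3) and (A.9) give $n|\Delta|\lesssim\sqrt{Kt}+\sqrt{n\mathcal E}\le2\sqrt{Kt}$. ∎

The next lemma identifies the penalty. Its last step is in the spirit of Stein's method for concentration (Chatterjee, 2007). Define
$$\Pi(\xi)=\eta^{-1}\sum_{i\in I}\{\Phi(\xi+v_i)-\Phi(\xi+(1-\eta)v_i)\}.$$

LEMMA A.4. *Let $\xi$ be smooth. W.h.p., if $\kappa(\xi)\le1/2$, then*
$$\Pi(\xi)-\bar v^T\theta(\xi)\ge\sum_{i\in I}v_i^TH^{-1}v_i-O^*(\eta K).\tag{A.10}$$

*Proof. Step 1: removing the $x$-parts.* Let $v$ be one of the $O(n)$ vectors $-t\psi u_j$, with $t\in\{1-\eta,1\}$ and $\psi\in\{\alpha-1,\alpha\}$, or such a vector with its $x$-part set to zero. Suppose that $\kappa(\xi)\le3/4$. Both $\theta(\xi)$ and $\theta(\xi+v)$ are anchors, so w.h.p. they are regular. By (A.7), Lemma A.3 applies with $\mathcal E=O^*(K^{3/2}/n)$. Therefore
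$$|\theta(\xi+v)-\theta(\xi)|\lesssim K^{11/12}/n.\tag{A.11}$$

The vector in (A.11) is a subgradient of $v\mapsto\Phi(\xi+v)-v^T\theta(\xi)$. Setting the $x$-parts of all $v_i$ to zero thus changes the left side of (A.10) by $O^*(K^{11/12}/\eta)$. It changes the right side by $O(\sqrt K)$. Both are $O^*(\eta K)$, so we assume that the $v_i$ lie in the $z$-subspace.

*Step 2: linearization on a larger scale.* Write $\xi=\xi'+G$, where $G$ is independent of $\xi'$ and has the $N(0,\sigma^2K\,\mathrm{Id})$ density $p$ on the $z$-subspace. Let $\Omega$ be the event that (A.1) holds and $\kappa(\xi')\le2/3$. It does not involve $G$. W.h.p., $\kappa(\xi)\le1/2$ implies $\Omega$, and $\Omega$ implies $\kappa(\xi)\le3/4$. We work on $\Omega$.

Put $\Delta=\theta(\xi)-\theta(\xi')$ and $\Delta^*=H^{-1}G$. W.h.p. $|G|\le2\sigma K$ and $\|\Delta^*\|_u\lesssim\sigma K/n$. By (A.7), $|\Delta|\lesssim\sigma K/n$. Compare $F_\xi$ at $\theta(\xi')+\Delta$ and $\theta(\xi')+\Delta^*$, using (A.3) and (A.5) at the anchor $\theta(\xi')$. This gives
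$$(\Delta-\Delta^*)^TH(\Delta-\Delta^*)\lesssim(\varepsilon\sigma^2+\sigma^{3/2})K^2/n+K\|\Delta^*\|_u\lesssim\sigma^{3/2}K^2/n.$$

For $g$ in the $z$-subspace define
$$\Psi(g)=\Phi(\xi'+g)-g^T\theta(\xi')-\tfrac12g^TH^{-1}g,$$
$$U(g)=\eta^{-1}\sum_{i\in I}\{\Psi(g+v_i)-\Psi(g+(1-\eta)v_i)\}.$$
The preceding bound and (A.11) show that w.h.p.
$$|\nabla\Psi(G)|\lesssim\sigma^{3/4}K/n,\qquad|\nabla U(G)|\lesssim K^{11/12}/\eta,\qquad|\nabla\log p(G)|\le2/\sigma.\tag{A.12}$$
Direct calculation gives
$$\Pi(\xi)-\bar v^T\theta(\xi)=(1-\eta/2)\sum_{i\in I}v_i^TH^{-1}v_i+U(G)-\bar v^T\nabla\Psi(G).$$
The sum is at most $CK$. The last term is $O^*(\varepsilon\sigma^{3/4}K)$, hence $O^*(\eta K)$. It remains to bound $U(G)$ from below.

*Step 3: truncation.* Put $\pi_i=v_i^T\nabla\Psi$, defined almost everywhere. Convexity of $\Phi$ gives
$$\pi_i(g+tv_i)-\pi_i(g)\ge-C_0K/n,\qquad0\le t\le1.$$
Let $\bar\pi_i$ be $\pi_i$ truncated to $[-\tau,\tau]$, where $\tau=\sigma\eta K/n\ge2C_0K/n$. Then
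$$\bar\pi_i(g+tv_i)-\bar\pi_i(g)\le\pi_i(g+tv_i)-\pi_i(g)+(C_0K/n)1\{|\pi_i(g)|>\tau/2\}.$$
Indeed, truncation cannot enlarge a positive increment. A negative increment has size at most $C_0K/n$, and it is unaffected when $|\pi_i(g)|\le\tau/2$.

Let $\bar U(g)$ be the left side, summed over $i\in I$ and averaged over $t\in[1-\eta,1]$. By (A.1) and (A.12), the number of $i$ with $|\pi_i(G)|>\tau/2$ is at most $Cn|\nabla\Psi(G)|^2/\tau^2\lesssim n\eta$. Hence w.h.p.
$$\bar U(G)\le U(G)+O^*(\eta K).\tag{A.13}$$

*Step 4: integration by parts.* Let $h\ge0$ be bounded and Lipschitz. A change of variables moves each increment of $\bar\pi_i$ onto $hp$. Therefore
$$\Big|\int h\bar Up\Big|\le\tau\sum_i\int|v_i^T\nabla(hp)|\le C\sigma\eta K\int\big(|\nabla h|+h|\nabla\log p|\big)p.\tag{A.14}$$

Fix $D$. Take $h=\exp\{\min(Z,D\ell)\}$, where $Z=-(U+\mu)/(\eta K)$ and $\mu$ is chosen below. Then $|\nabla h|\le h|\nabla U|/(\eta K)$. Since $\sigma K^{11/12}/\eta\le\eta K$, wherever (A.12) holds the integrand on the right of (A.14), with its prefactor, is $O^*(\eta K)hp$.

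On the exceptional event, all integrands are at most $n^Ce^{D\ell}(1+|G|)p$, so that event contributes $o(1)$ in expectation. Combining (A.13) and (A.14) gives
$$E1_\Omega h(U+\mu)\ge-1$$
for a suitable nonrandom $\mu\lesssim\eta K$ that does not depend on $D$. Thus $E1_\Omega Zh\le1$. Since $Zh\ge-1$, we obtain $P(\Omega,\ Z\ge D\ell)\le2e^{-D\ell}$. So w.h.p. on $\Omega$, $U(G)\ge-\mu-\ell^2\eta K$. ∎

The actual vector $\xi_0$ is not smooth. The last lemma, which is the only place where Condition 3 is used, shows that it can be treated as if it were. Put $K'=K-d$ and $\varsigma=1/(\sigma\sqrt K)$. Let $\zeta$ be the $z$-part of $\xi_0$ plus an independent $N(0,\varsigma^2\mathrm{Id})$ vector.

LEMMA A.5. *Condition on labels for which $N\asymp n\varepsilon$. Restricted to an event of high probability, the law of $\zeta$ is at most $C$ times a mixture of normal laws whose covariance eigenvalues are at least $cn\varepsilon$.*

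*Proof.* Let $V_i,V_i'$, $i\le N$, be independent copies of $\psi z$ for an outer observation, and put $a_i=(V_i-V_i')/2$. Given these pairs, $\zeta$ can be represented as a constant plus
$$\zeta'=\sum_i\omega_ia_i+N(0,\varsigma^2\mathrm{Id}),$$
where the $\omega_i$ are independent random signs. W.h.p. the eigenvalues of $\Sigma_0=\sum a_ia_i^T$ are of order $N$. Then $h_i=a_i^T\Sigma_0^{-1}a_i\le CK/N$.

We claim that w.h.p.
$$\sum_i\sin^2(t^Ta_i)+\varsigma^2|t|^2\ge K\ell^2\qquad\text{whenever }\max_i|t^Ta_i|>\pi/2.$$
It suffices to consider $1\le\lambda\le C\ell\sigma K^{3/2}$, where $\lambda=|t|\sqrt{b_3K}$. Under Condition 3(a),
$$E\sin^2(t^Ta_1)=\tfrac12\big(1-|Ee^{it^TV_1}|^2\big)\ge\tfrac12E\sin^2(t^Tz/2)\ge c/K.$$

Under Condition 3(b), put $s=t^T(z-z')/2$ with $z'$ an independent copy of $z$. Then $|s|\le\lambda$ and $Es^2\ge c\lambda^2/K$. Let $m$ be the larger of $|\sin\alpha s|$ and $|\sin(1-\alpha)s|$. There are integers $j,j'$ with $s=\pi j+O(m)$ and $\alpha s=\pi j'+O(m)$. If $j=0$, then $m\ge c|s|$. Otherwise the condition on $\alpha$ gives $m\ge c\lambda^{-11/10}$. In both cases $m\ge c|s|\lambda^{-21/10}$, so
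$$E\sin^2(t^Ta_1)\ge Em^2/4\ge c\lambda^{-11/5}/K.$$
In this case $Q=K$, $N\ge cK^{11/2}$ and $\lambda^{11/5}\lesssim K^{55/16}$.

Under either condition, therefore, $NE\sin^2(t^Ta_1)\ge K\ell^3$. Chernoff's bound on an $n^{-2}$-net, which has at most $e^{CK\ell}$ points, proves the claim.

Let $\Sigma=\Sigma_0+\varsigma^2\mathrm{Id}$ and $h=C\ell^2K/N$, so that $Kh\le1$. By the sub-Gaussian tail bound, w.h.p. $\zeta'$ lies in the set of $y$ with $\max_i(a_i^T\Sigma^{-1}y)^2\le h$. For such a $y$, tilt the law of $\zeta'$ exponentially by $\Sigma^{-1}y$. The tilted signs have squared means at most $h$. The inequality $\cosh s\le e^{s^2/2}$ and Fourier inversion bound the density of $\zeta'$ at $y$ by
$$(2\pi)^{-K'}e^{-y^T\Sigma^{-1}y/2}\int\exp\Big\{-\frac{1-h}2\sum_i\sin^2(t^Ta_i)-\frac{\varsigma^2|t|^2}2\Big\}dt.$$

By the claim, the region $\max_i|t^Ta_i|>\pi/2$ contributes at most $\exp(-K\ell^2/4+CK\ell)$ to the integral. This is smaller than $(\det\Sigma_0)^{-1/2}$.

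For the rest we use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $e_i$ satisfy $\sum h_ie_ie_i^T=\mathrm{Id}$, then
$$\int\prod_ig_i(e_i^Tt)^{h_i}dt\le\prod_i\Big(\int g_i\Big)^{h_i}$$
for nonnegative $g_i$. Omit any $a_i=0$, and take $e_i=h_i^{-1/2}\Sigma_0^{-1/2}a_i$ and
$$g_i(s)=1\{|s|\sqrt{h_i}\le\pi/2\}\exp\{-(1-h)\sin^2(s\sqrt{h_i})/(2h_i)\}.$$
Laplace's approximation gives $\int g_i\le\sqrt{2\pi}(1+Ch)$. Since $\sum h_i=K'$, the remaining integral is at most $C(2\pi)^{K'/2}(\det\Sigma_0)^{-1/2}$. Finally, $\det\Sigma\le C\det\Sigma_0$. The density at $y$ is thus at most $C$ times the $N(0,\Sigma)$ density. Average over the pairs. ∎

Let $\xi_1$ have $z$-part $\zeta$, and let its $x$-part be the point of $\sigma^{-1}Z^d$ nearest to that of $\xi_0$. This $x$-part has at most $n^C$ possible values. Given the labels, $\zeta$ is independent of the inner observations. The conclusions of (A.7) and Lemmas A.3 and A.4 concern only those observations and $\xi$. By Lemma A.5 and a union over the $x$-parts and the values of $N$, they hold w.h.p. at $\xi=\xi_1$. Moreover, w.h.p. $|\xi_1-\xi_0|\le C/\sigma$ and $\kappa(\xi_1)\le1/2$.

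*Proof of Theorem 3.1.* For $i\in I$, the $i$th loss equals $v_i^T\theta$ plus a constant on $|\theta|\le\delta$. Hence $\hat\theta_{-i}$ is a subgradient of $\Phi$ at $\xi_0+v_i$, and $\Gamma_i=v_i^T(\hat\theta_{-i}-\hat\theta)$. Convexity and (2.1) give
$$\Gamma\ge\Pi(\xi_0)-\bar v^T\hat\theta.$$
By (A.7), every subgradient of $\Phi$ within distance $C\sqrt K$ of $\xi_1$ is within $O^*(K/n)$ of $\theta(\xi_1)$. Therefore
$$|\Pi(\xi_0)-\Pi(\xi_1)|\lesssim K/(\sigma\eta)\le\eta K,\qquad|\bar v^T\{\hat\theta-\theta(\xi_1)\}|\lesssim\varepsilon K.$$
Each $v_i^TH^{-1}v_i$ is at most $CK/n$ and has mean $\Lambda/n$. By Hoeffding's inequality and (A.1), their sum over $I$ is $\Lambda+O^*(\varepsilon K)$. Lemma A.4 now gives $\Gamma\ge\Lambda-O^*(\eta K)$ w.h.p. Since $\eta=Q^{-1/96}$, the choice $\ell=Q^\gamma$ proves (3.1).

For (3.2), put $\chi=S^TH^{-1}S$. Let $\theta$ be $\hat\theta$ or any $\hat\theta_{-i}$. Then $L(\theta)\le L(\hat\theta)+2\delta'$, so (A.6) gives $n|\theta-H^{-1}S|^2\lesssim\varepsilon K$. Since $f$ is Lipschitz, $n\{R(\theta)-R(0)\}=\frac12\theta^TH\theta+O^*(\varepsilon K)$. Thus w.h.p.
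$$L(\hat\theta)-L(0)=-\tfrac12\chi+O^*(\varepsilon K),\qquad n\{R(\theta)-R(0)\}=\tfrac12\chi+O^*(\sqrt\varepsilon K).\tag{A.15}$$

Define $\bar\Gamma$ as $\Gamma$, but replace any estimate of norm above $\delta$ by zero. Then $|\bar\Gamma|\le2n$, and $\bar\Gamma=\Gamma$ w.h.p. The estimate without observation $i$ is independent of that observation. So (A.15) and $E\chi=\Lambda$ give $E\bar\Gamma=\Lambda+O^*(\sqrt\varepsilon K)$. We have already shown that $E(\Lambda-\bar\Gamma)_+\lesssim\eta K$. Hence $E|\bar\Gamma-\Lambda|\lesssim\eta K$, and Markov's inequality proves (3.2). ∎

*Proof of Theorem 3.2.* Take $\ell=\log(n|\mathcal A_n|)$, so that events of high probability hold for all models at once.

In a fixed model, put $y_i=H^{-1/2}\psi_iu_i$ and $M_i=\sum_{j\le i}y_j$. Then
$$\chi=\sum_i|y_i|^2+2\sum_iy_i^TM_{i-1}.$$
The first sum is $\Lambda+O^*(K/\sqrt n)$ w.h.p. Stop the martingale in the second sum when $|M_i|$ exceeds $C\ell\sqrt K$, which w.h.p. never happens. Its increments are then $O^*(K/\sqrt n)$, and its conditional variances sum to $O^*(K)$. Bernstein's inequality for martingales gives, w.h.p.,
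$$\chi=\Lambda+O^*(\varepsilon K).\tag{A.16}$$

Return to the original responses. The variables $\rho(Y_i-u_i^T\theta_A)-\rho(e_i)$ are bounded. By Condition 1 their second moments are at most $CR(\theta_A)$. Bernstein's inequality gives
$$L(\theta_A)-\sum_i\rho(e_i)=nR(\theta_A)+O^*\big(\sqrt{nR(\theta_A)}+1\big).$$

Put $\mathcal R_A=nR(\theta_A)+\Lambda/2$, which is at least $cK$, and put $\lambda_n=Q_n^{-1/100}$. Combining the last bound with (A.15), (A.16) and (3.1) shows that, with probability tending to one, every $A\in\mathcal A_n$ satisfies
$$|n\hat R_A-\mathcal R_A|\le C\lambda_n\mathcal R_A,\qquad CV(A)-\sum_i\rho(e_i)\ge(1-C\lambda_n)\mathcal R_A.$$
At a nonrandom minimizer $A^*$ of $\mathcal R_A$, (3.2) gives
$$CV(A^*)-\sum_i\rho(e_i)=\{1+O_p(\lambda_n)\}\mathcal R_{A^*}.$$
The theorem follows from $CV(\hat A)\le CV(A^*)$. ∎

*Proof of Theorem 3.3.* Take $\ell=\log n$. The conditioning argument in Lemma A.2 applies also to the full sample and to the sample without observation $i$. So w.h.p. $\hat\theta$ and all $\hat\theta_{-i}$ are regular.

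By (A.7), these points are within $O^*(K/n)$ of $\theta(\xi_1)$. In particular $\Gamma_i\lesssim K^{3/2}/n$. By (2.1), the values of $F_{\xi_1}$ at $\hat\theta$ and $\hat\theta_{-i}$ are within $\mathcal E_i=\Gamma_i+\ell^CK/n$ of its minimum, for an absolute $C$. With $t_i=(nK\mathcal E_i)^{1/3}$, Lemma A.3 gives
$$|B\setminus B_{-i}|\le Ct_i,\qquad|\hat\theta_{-i}-\hat\theta|^2\lesssim Kt_i/n^2.$$
By Jensen's inequality, $n^{-1}\sum_it_i\lesssim\{K(\Gamma+K)\}^{1/3}$. Theorem 3.1 gives $\Gamma=O_p(K)$, which completes the proof. ∎
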